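\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Unif}{\mathsf{U}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{An Exponential Quantum Advantage for Single-Database\\ Latent-variable Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In latent-variable private information retrieval (LV-PIR), a user fetches one of $K$ messages from a single database and reveals nothing about a sensitive attribute $S$ that is correlated with her choice. When $S$ is the choice itself, privacy against a dishonest database requires a download linear in $K$, even with quantum communication. We show that for other attributes, quantum communication can reduce the download exponentially. For every message length $L$, we construct instances, depending on $L$, in which every perfectly private zero-error classical scheme downloads at least $KL/9$ bits. On the same instances, a one-round quantum scheme downloads at most $6L\log K$ qubits, never errs, and is perfectly private against every strategy of the database. For one-bit messages, a second family separates $O(\log K)$ qubits from $\Omega(K)$ bits at error probability $1\%$, even if the classical scheme is allowed a small constant leakage.

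We then show that schemes of this form are nearly optimal for every instance. Any interactive quantum scheme that downloads $D$ qubits can be replaced by a single phase query whose branches each involve at most $\lceil(6D+3)/(\delta L)\rceil$ messages, with no loss of privacy and an increase of at most $\delta$ in the average error. For one-bit messages and a uniform index, this also determines the leading constant in the download--leakage trade-off of Jain, Radhakrishnan and Sen.
\end{abstract}

\section{Introduction}

Suppose that Alice looks up a record held by an online provider. She can accept that the provider learns something about which record she wants, as long as it learns nothing about her health or her politics. There is only one provider, its computing power is unlimited, and it need not follow the rules. How much must Alice download?

Private information retrieval (PIR) \cite{CGKS} protects her by hiding the requested index altogether. This is cheap with several non-colluding databases \cite{SJ}, but with one database it requires downloading everything. Two ways around this barrier have been studied separately.

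The first is to hide less. Samy, Attia, Tandon and Lazos \cite{SATL} introduced latent-variable PIR (LV-PIR), in which only an attribute $S$ must stay hidden. The attribute is tied to the index $\theta$ by a public matrix $\bH$ of conditional probabilities. They showed that for suitable $\bH$ it is enough to download a subset of the $K$ messages, and they later characterized the optimal classical cost \cite{SATL2}. Weakly-private retrieval \cite{Lin} is a related relaxation. For some matrices, however, the optimal cost of LV-PIR is still linear in $K$.

The second is to use quantum communication. Against a dishonest database, this does not remove the linear lower bound for PIR \cite{Nayak,JRS,BB}, even with free upload and free entanglement \cite{Aharonov}. The sublinear quantum schemes of \cite{LeGall,KLLR} need a database that does not run the protocol on a superposition of contents; see \cite{Aharonov}. The schemes of \cite{GLM,Olejnik} let a cheating database learn the index, and aim only to catch it. Allowing $b$ bits of leakage about the index still requires $K/2^{O(b)}$ qubits \cite{JRS}.

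We show that the two approaches together can achieve what neither achieves alone. To see the source of the gain, let the records be single bits. Alice sends an equal superposition of a blank query and a query for record $k$. The provider flips the sign of a query if the named record is $1$, and sends the state back. Alice recovers the bit with certainty, yet a provider that measures the query finds it blank half of the time. Now suppose that hiding $S$ forces the users of many different records to send the blank query occasionally. A classical answer to the blank query must then contain all of these records. The quantum answer is only as long as the query. The difficulty is to serve every user in this way while meeting all the privacy constraints exactly.

Our results are as follows.
\begin{itemize}
\item For every message length $L$, there are explicit matrices $\bH$, depending on $L$, for which zero-error, perfectly private retrieval of equiprobable messages costs at least $KL/9$ bits but at most $6L\log K$ qubits (Theorem~\ref{thm:zero}). The quantum scheme has one round, uses no prior entanglement, and is private against every strategy of the database. The classical bound allows interaction and assumes an honest database.
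\item For $L=1$, other explicit matrices give an exponential gap at a small constant error probability, even if the classical scheme may leak a small constant amount (Theorem~\ref{thm:robust}). Under perfect privacy, this gap holds on an open set of matrices (Remark~\ref{rem:open}).
\item For every $\bH$, every prior and every $L$, any interactive quantum scheme can be converted into a one-round scheme of our form (Theorem~\ref{thm:extract}). Up to a slack $\delta$ in the error and a small additive term, this determines the optimal quantum download within a factor $O(\delta^{-1}(1+L^{-1}\log K))$ (Theorem~\ref{thm:char}). It also shows how much classical error removes the advantage (Corollary~\ref{cor:sim}), and it gives the exact leading constant in the bound $K/2^{O(b)}$ (Corollary~\ref{cor:jrs}).
\end{itemize}
To our knowledge, LV-PIR has not been studied with quantum communication before.

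Phase queries themselves are not new. Kerenidis and de Wolf \cite{KdW} used one quantum query in place of two classical ones, and superpositions with a blank query appear in \cite{GLM,Olejnik}. Our converse starts from the known attack in which the database holds its contents in superposition \cite{Nayak,JRS,BB}. Reading those contents in the Fourier basis follows Zhandry \cite{Zhandry}, and the conclusion resembles classical presampling \cite{Unruh}. The new parts are the separating instances and the conversion of an arbitrary scheme into a sparse phase query.

\section{Problem Formulation}

One database (DB) stores $W=(W_1,\dots,W_K)$. The messages are independent and uniform on $\mathbb{F}_2^L$, and we put $q=2^L$. The user wants $W_\theta$, where $\Pr(\theta=k)=p_k>0$. The latent variable $S$ takes $T$ values and is described by the public $T\times K$ matrix $\bH$ with entries $h_{sk}=\Pr(S=s\mid\theta=k)$. The messages are independent of $(S,\theta)$, and the user's actions depend on $S$ only through $\theta$. As in \cite{SATL}, we consider a single retrieval. We write $\log$ for the base-two logarithm.

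A \emph{quantum scheme} has finitely many rounds and uses finite-dimensional registers. In each round, the user applies an operation that may depend on $\theta$. She then sends a register together with a classical number $\ell$, of which both parties keep a copy. The DB applies an operation that may depend on $W$ and returns $\ell$ qubits. At the end, the user outputs $\hat W$. The \emph{download cost} $D$ is the expected sum of the numbers $\ell$. Upload is free, so the user can distribute any shared randomness or entanglement that she wants. The two requirements are as follows.

\medskip
\noindent $\bullet$ \hspace{5pt}\textbf{Correctness Constraint:} The scheme has error $\eps$ if $\Pr(\hat W\ne W_\theta)\le\eps$ when the DB is honest.

\medskip
\noindent $\bullet$ \hspace{5pt}\textbf{Latent-variable Privacy Constraint:} Fix any strategy of the DB, honest or not, and let $\tau_k$ be its final state when $\theta=k$. The scheme is \emph{private} if, for every strategy,
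\begin{equation}\label{eq:priv}
\sum_{k}\Pr(\theta=k\mid S=s)\,\tau_k=\sum_k p_k\tau_k\qquad\text{for all }s.
\end{equation}

In a \emph{classical scheme}, all registers and operations are classical, and $D$ is counted in bits. In our classical lower bounds we require privacy only against the honest DB. Let $Z$ be the transcript. The scheme has \emph{leakage} $\gamma$ if
\begin{equation}\label{eq:leak}
\bigl|\Pr(Z=z\mid S=s)-\Pr(Z=z)\bigr|\le\gamma\Pr(Z=z)\qquad\text{for all }s,z.
\end{equation}
The setting of \cite{SATL} is that of one-round classical schemes with $\eps=\gamma=0$ and $p_k=1/K$.

\section{Main Results}

Downloading all $KL$ bits is always private. The schemes of \cite{SATL} save by downloading a subset of the messages, and this subset has to contain $\theta$. A quantum query does not have to name $\theta$ in each of its branches. We first make the illustration from the Introduction precise.

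\begin{example}\label{ex:one}
Take three equiprobable one-bit messages and
\[
\bH=\begin{bmatrix}0.9&0.3&0.3\\0.1&0.7&0.7\end{bmatrix}.
\]
Then \eqref{eq:priv} reads $\tau_1=\frac12\tau_2+\frac12\tau_3$. Let the user send the blank query $\ket0$ if $\theta=3$, and $\ket1$ if $\theta=2$. If $\theta=1$, she sends one qubit of $(\ket{00}+\ket{11})/\sqrt2$. This is private. The DB multiplies $\ket1$ by $(-1)^{W_1}$ and returns the qubit, so a user with $\theta=1$ learns $W_1$ with certainty. In a private classical scheme, every query that is possible for $\theta=3$ is also possible for $\theta=1$, so with zero error its answer must reveal $W_1$.

The quantum scheme does not yet serve $\theta=2$ or $\theta=3$. The constructions below serve all users, and they let one query force many classical downloads.
\end{example}

\subsection{Sufficient Conditions for a Private Quantum Query}

Let $u=(u_1,\dots,u_K)\in(\mathbb{F}_2^L)^K$. The \emph{weight} of $u$ is its number of nonzero blocks. We write $u\sim_k u'$ if $u$ and $u'$ agree outside block $k$. A \emph{query law} is a family $P=(P_k)_{k\in[1:K]}$ of distributions on such vectors. It is \emph{private} if \eqref{eq:priv} holds with $P_k$ in place of $\tau_k$. Its \emph{support} is the union of the supports of the $P_k$, and its \emph{weight} is the largest weight in its support. Define
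\begin{equation}\label{eq:F}
F_k(P)=\frac1q\sum_{(u,u'):\,u\sim_k u'}\sqrt{P_k(u)P_k(u')},\qquad F(P)=\sum_k p_kF_k(P).
\end{equation}
If $P_k(u)$ does not depend on $u_k$, then $F_k(P)=1$.

\begin{lemma}\label{lem:phase}
Let $P$ be a query law with support $\mathcal U$. There is a one-round quantum scheme that sends $\lceil\log|\mathcal U|\rceil$ qubits in each direction and, for every value of $W$, succeeds with probability $F_k(P)$ when $\theta=k$. The state received by the DB is a classical sample from $P_\theta$. In particular, the scheme is private if $P$ is private.
\end{lemma}

\begin{proof}
The user prepares $\sum_u\sqrt{P_k(u)}\,\ket u\ket u$ and sends the second register, whose basis is indexed by $\mathcal U$. The DB applies $\ket u\mapsto(-1)^{u\cdot W}\ket u$ and returns it. The user erases the second copy of $u$ using the first. She applies Hadamard gates to the $L$ qubits of block $k$ and measures them. For each value of the other blocks, the outcome $W_k$ has amplitude $\pm q^{-1/2}\sum_{u_k}\sqrt{P_k(u)}$. Summing the squares gives $F_k(P)$.

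The DB receives only the state $\sum_uP_k(u)\proj u$. Under any strategy, $\tau_k$ is the image of this state under a channel that does not depend on $k$. Hence \eqref{eq:priv} follows from the privacy of $P$ by linearity.
\end{proof}

We call this the \emph{phase scheme} of $P$. If $P$ has weight at most $m$, then $|\mathcal U|\le(Kq)^m$, so the download is at most $m(L+\lceil\log K\rceil)$.

\subsection{An Exponential Gap with Zero Error}

Both of our separations use the following instances.

\medskip
\noindent{\bf Tree instances.} Take a star or a complete binary tree, with root $o$ and $n$ other vertices. Write $v^-$ for the parent of $v$. Each vertex $v\neq o$ has three message indices $a_v,b_v,c_v$, so $K=3n$. Fix $\alpha\in(0,\frac13]$ and $\lambda\in(0,\frac12]$, and set
\[
p_{a_v}=\frac{1-2\alpha}{n},\qquad p_{b_v}=p_{c_v}=\frac{\alpha}{n}.
\]
The choice $\alpha=\frac13$ makes the messages equiprobable. Let $\vec e_k$ be the unit vectors of $\mathbb R^K$, put $\vec e_{a_o}=\frac1n\sum_x\vec e_{c_x}$, and define
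\[
f_v=\vec e_{a_v}-\lambda\,\vec e_{a_{v^-}}-(1-\lambda)\,\vec e_{b_v}\qquad(v\ne o).
\]
The latent variable $S=(S_v)_{v\neq o}$ consists of $n$ independent uniform signs, and
\begin{equation}\label{eq:inst}
\Pr(\theta=k\mid S=s)=p_k+\frac{\alpha}{2n}\sum_v s_vf_v(k).
\end{equation}
The entries of each $f_v$ sum to zero, and $\sum_v|f_v(k)|\le2$ for every $k$. So \eqref{eq:inst} is a distribution, and its average over $s$ is $(p_k)$. Bayes' rule gives $\bH$.

For any family of distributions $(P_k)$, put $P_{a_o}=\frac1n\sum_xP_{c_x}$. By \eqref{eq:inst}, the family satisfies the privacy constraint if and only if
\begin{equation}\label{eq:tree}
P_{a_v}=\lambda P_{a_{v^-}}+(1-\lambda)P_{b_v}\qquad\text{for all }v\ne o.
\end{equation}
A large alphabet for $S$ is not needed for this. If $S$ is instead uniform on the $n$ unit vectors of $\mathbb R^n$ together with $(-1,\dots,-1)$, then \eqref{eq:inst} gives the same constraint \eqref{eq:tree} with $T=n+1$.

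\medskip
We use two standard facts about classical protocols.

\begin{lemma}\label{lem:classical}
In a classical scheme, $W$ and $(\theta,\hat W)$ are conditionally independent given $Z$, and $I(W;Z)\le D$.
\end{lemma}

\begin{proof}
Regard each party's random coins as part of its input. The two inputs are independent, and the pairs of inputs that produce a given partial transcript form a product set. So the inputs stay independent given any partial transcript. This proves the first claim. It also shows that a message of the user carries no information about $W$ given the earlier transcript. An answer of requested length $\ell$ carries at most $\ell$ bits. The chain rule gives the second claim.
\end{proof}

\begin{theorem}\label{thm:zero}
Let $L,d\ge1$. Consider the tree instance on the complete binary tree of depth $d$, with $K=3(2^{d+1}-2)$ equiprobable messages and $0<\lambda\le2^{-4L}$.
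\begin{enumerate}
\item[(a)] Every classical scheme with zero error and zero leakage has $D\ge KL/9$.
\item[(b)] There is a private one-round quantum scheme with zero error that sends at most $6L\log K$ qubits in each direction.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $P_k(z)=\Pr(Z=z\mid\theta=k)$. By \eqref{eq:tree}, $P_{a_v}\ge\lambda P_{a_{v^-}}$, and hence $P_{a_v}\ge\lambda^dP_{a_o}$ for every $v$. Let $z$ be a transcript with $P_{a_o}(z)>0$. Then $z$ can occur with $\theta=a_v$, for every $v\neq o$. By Lemma~\ref{lem:classical} and zero error, $z$ determines all $n$ messages $W_{a_v}$. Therefore $H(W\mid Z=z)\le(K-n)L$.

Such a transcript occurs whenever $\theta$ is one of the $c_x$, which has probability $\frac13$. It follows that
\[
D\ge I(W;Z)\ge nL/3=KL/9.
\]

(b) For a set $N$ of message indices, let $\Unif_N$ be the uniform distribution on the vectors $u$ that vanish outside $N$. For each vertex $v$, including the root, let
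\[
N(v)=\{a_x,b_x:\ x^-\text{ lies on the path from $o$ to $v$, endpoints included}\}.
\]
Then $|N(v)|\le4d$, and for $v\ne o$,
\begin{equation}\label{eq:N}
\{a_v,b_v\}\subseteq N(v^-)\subseteq N(v),\qquad|N(v)\setminus N(v^-)|\le4.
\end{equation}
Define
\begin{equation}\label{eq:law}
P_{c_x}=\Unif_{N(o)\cup\{c_x\}},\qquad
P_{a_v}=\frac1n\sum_x\Unif_{N(v)\cup\{c_x\}},\qquad
P_{b_v}=\frac{P_{a_v}-\lambda P_{a_{v^-}}}{1-\lambda}.
\end{equation}
For $v=o$, the middle formula agrees with the definition of $P_{a_o}$. By \eqref{eq:N}, we have $P_{a_v}\ge q^{-4}P_{a_{v^-}}\ge\lambda P_{a_{v^-}}$ pointwise. So $P_{b_v}$ is a distribution, and \eqref{eq:tree} holds by construction.

Next, $P_{c_x}(u)$ does not depend on $u_{c_x}$. By \eqref{eq:N}, neither $P_{a_v}(u)$ nor $P_{a_{v^-}}(u)$ depends on $u_{a_v}$ or $u_{b_v}$. The same is then true of $P_{b_v}(u)$. Hence $F_k(P)=1$ for all $k$.

The support of $P$ is covered by the supports of $\Unif_{N(v)\cup\{c_x\}}$ with $v$ a leaf. Its size is therefore at most $n2^dq^{4d+1}\le K^2q^{4d+1}$. Since $d+1\le\log K$, Lemma~\ref{lem:phase} gives a scheme that sends at most
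\[
(4d+1)L+2\log K+1\le(4L+2)\log K\le6L\log K
\]
qubits in each direction.
\end{proof}

In words, a classical query that is used at the root has to serve the whole tree, while each branch of the quantum query involves only the neighborhood of one path.

\subsection{An Exponential Gap with Constant Error and Leakage}

The lower bound in Theorem~\ref{thm:zero} relies on events whose probability may be as small as $\lambda^d$, so it depends on the zero-error requirement. For one-bit messages, the star gives a gap that does not.

\begin{theorem}\label{thm:robust}
Let $L=1$, and consider the tree instance on the star with $n$ leaves, so that $K=3n$.
\begin{enumerate}
\item[(a)] Every classical scheme with download $D$, error $\eps$ and leakage $\gamma$ satisfies
\begin{equation}\label{eq:robust}
\eps\ge(1-2\alpha)\left(\frac\lambda2-\lambda\sqrt{\frac{D}{\alpha n}}-\frac{\gamma}{2\alpha}\right).
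\end{equation}
\item[(b)] There is a private one-round quantum scheme with $D\le\lceil2\log K\rceil$ whose error is at most $\lambda^2/(2(1-\lambda))$ for every value of $\theta$ and $W$.
\item[(c)] If $\lambda=\frac12$, there is a private one-round quantum scheme with $D\le\lceil\log K\rceil$ and average error $\alpha$.
\end{enumerate}
In particular, take equiprobable messages and $\lambda=\frac1{10}$. Then $\lceil2\log K\rceil$ qubits give error at most $\frac1{180}$ with perfect privacy, while every classical scheme with error $\frac1{100}$ and leakage $\frac1{150}$ downloads at least $K/900$ bits.
\end{theorem}

\begin{proof}
(a) Let $P_k(z)=\Pr(Z=z\mid\theta=k)$ and $\bar P(z)=\Pr(Z=z)$. Put
\[
g_v=P_{a_v}-\lambda P_{a_o}-(1-\lambda)P_{b_v}.
\]
By \eqref{eq:inst}, $\Pr(Z=z\mid S=s)-\bar P(z)=\frac{\alpha}{2n}\sum_vs_vg_v(z)$. For each $z$, apply \eqref{eq:leak} with $s_v$ equal to the sign of $g_v(z)$, and then sum over $z$. This gives $\frac1n\sum_v\|g_v\|_1\le2\gamma/\alpha$. Each $g_v$ sums to zero, so the negative parts $g_v^-=\max(-g_v,0)$ satisfy
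\[
\frac1n\sum_v\sum_zg_v^-(z)\le\frac\gamma\alpha .
\]

Let $r_v(z)\le\frac12$ be the least error probability in guessing $W_{a_v}$ from $Z=z$. By Lemma~\ref{lem:classical}, the user errs with probability at least $r_v(z)$ given $\theta=a_v$ and $Z=z$. Since $P_{a_v}\ge\lambda P_{a_o}-g_v^-$,
\begin{equation}\label{eq:err}
\frac{\eps}{1-2\alpha}\ge\frac1n\sum_{v,z}P_{a_v}(z)r_v(z)\ge\frac\lambda n\sum_{v,z}P_{a_o}(z)r_v(z)-\frac{\gamma}{2\alpha}.
\end{equation}
The binary entropy function satisfies $1-h(r)\ge(\frac12-r)^2$, and the messages are independent. Therefore
\[
\sum_{v,z}\bar P(z)\bigl(\tfrac12-r_v(z)\bigr)^2\le\sum_vI(W_{a_v};Z)\le I(W;Z)\le D.
\]
Also $P_{a_o}\le\bar P/\alpha$. The Cauchy--Schwarz inequality now gives
\[
\frac1n\sum_{v,z}P_{a_o}(z)\bigl(\tfrac12-r_v(z)\bigr)\le\sqrt{\frac{D}{\alpha n}}.
\]
Substituting this into \eqref{eq:err} proves \eqref{eq:robust}.

(b) Let $P_{c_x}=\Unif_{\{c_x\}}$ and $P_{b_v}=\frac1n\sum_x\Unif_{\{a_v,b_v,c_x\}}$, and define $P_{a_v}$ by \eqref{eq:tree}. This law is private, and $F_{c_x}(P)=F_{b_v}(P)=1$. Put $\beta=(1-\lambda)/4$. Under $P_{a_v}$, the pair $(u_{a_v},u_{b_v})$ is independent of the other coordinates. It equals $(0,0)$ with probability $\lambda+\beta$ and takes each other value with probability $\beta$. By \eqref{eq:F},
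\[
1-F_{a_v}(P)=\frac12\bigl(\sqrt{\lambda+\beta}-\sqrt\beta\bigr)^2\le\frac{\lambda^2}{8\beta}=\frac{\lambda^2}{2(1-\lambda)}.
\]
The support has $(n+1)(3n+1)\le K^2$ elements, and Lemma~\ref{lem:phase} applies.

(c) We follow Example~\ref{ex:one}. Let $P_{c_x}$ be the point mass at $0$, let $P_{b_v}$ be the point mass at the vector whose only nonzero coordinate is $a_v$, and let $P_{a_v}=\Unif_{\{a_v\}}$. Then \eqref{eq:tree} holds, and the support has $n+1$ elements. The success probability is $1$ for the indices $a_v$. It is $\frac12$ for the others, whose total probability is $2\alpha$.

For the last assertion, \eqref{eq:robust} becomes $0.03\ge0.05-0.1\sqrt{9D/K}-0.01$, which gives $D\ge K/900$.
\end{proof}

\begin{remark}[The gap holds on an open set of matrices]\label{rem:open}
Take the star with equiprobable messages, $\lambda=\frac1{10}$ and the alphabet of size $T=n+1$. Its matrix $\bH$ has positive entries and full row rank. For a column-stochastic $\bH'$, let $V(\bH')$ be the set of vectors in its row space whose entries sum to zero. A family $(P_k)$ is private for $\bH'$ exactly when each vector $(P_k(u))_k$ is orthogonal to $V(\bH')$. Near $\bH$, this space has dimension $n$ and varies continuously, and $V(\bH)$ is the span of the $f_v$.

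Mix each $P_k$ from part (b) with a small multiple of $\sum_jp_jP_j$. The law stays private, and every $P_k$ is now positive on the whole support. Subtract from each vector $(P_k(u))_k$ its projection onto $V(\bH')$. These projections sum to zero over $u$, and they tend to zero as $\bH'\to\bH$. For $\bH'$ near $\bH$, we thus obtain a private query law with the same support and error below $\frac1{100}$.

Conversely, consider a classical scheme with zero leakage for $\bH'$. Each posterior $\vec x$ of $\theta$ is orthogonal to $V(\bH')$, so $|\langle f_v,\vec x\rangle|$ is at most the distance from $f_v$ to $V(\bH')$. The leakage of the same scheme in the instance of Theorem~\ref{thm:robust} is at most $\max_{\vec x}\frac12\sum_v|\langle f_v,\vec x\rangle|$, which is below $\frac1{150}$ for $\bH'$ near $\bH$. So, with perfect privacy and error $\frac1{100}$, the gap between $\lceil2\log K\rceil$ qubits and $K/900$ bits holds throughout a neighborhood of $\bH$. The neighborhood may depend on $K$.
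\end{remark}

\subsection{Near-optimality of Phase Schemes for Every $\bH$}

A general quantum scheme may use many rounds and unlimited entanglement, and its answers may depend on all the messages. We now show that the DB can always extract from it a sparse query law that works almost as well. Because the law is obtained by a measurement of the DB, it inherits the privacy of the scheme.

\begin{theorem}\label{thm:extract}
Consider any quantum scheme, private or not, with download $D$ and error $\eps$. For every integer $m\ge1$, the DB has a strategy that ends with a classical outcome $U\in(\mathbb F_2^L)^K$ of weight at most $m$, such that the query law $P_k(u)=\Pr(U=u\mid\theta=k)$ satisfies
\begin{equation}\label{eq:extract}
F(P)\ge1-\eps-\frac{6D+3}{mL}.
\end{equation}
If the scheme is private, then so is $P$.
\end{theorem}

\begin{proof}
The last sentence follows from \eqref{eq:priv}. We prove the rest in five steps, using standard facts from \cite{Watrous}. Information is measured in nats in this proof.

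\medskip
\noindent\emph{Step 1: purification.} Let the DB prepare $W$ in uniform superposition and carry out its operations as isometries controlled on $W$, discarding nothing. For the analysis, dilate the user's operations as well, and control them on a register prepared in the state $\sum_k\sqrt{p_k}\ket k$. The final state is a pure state $\Psi$ on $C\otimes R$, where $C$ contains all the user's registers and $R$ all those of the DB. Measuring the index register gives $k$ with probability $p_k$ and leaves $R$ in the state $\tau_k$.

Let $M_{k,y}$ be the projector on $C$ onto index $k$ and output $y$. These projectors are mutually orthogonal and sum to the identity. Let $\rho_w$ be the state of $C$ given $W=w$, and let $\sigma=\mathbb E_w\rho_w$, which is the marginal of $\Psi$ on $C$. With $X(w)=\sum_kM_{k,w_k}$, correctness says that
\begin{equation}\label{eq:succ}
\mathbb E_w\tr\rho_wX(w)\ge1-\eps.
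\end{equation}
We also have the usual bound on the information gained by the user (cf.\ \cite{CDNT}):
\begin{equation}\label{eq:holevo}
\mathbb E_w\,\mathsf D(\rho_w\|\sigma)=I(W;C)\le2D\ln2,
\end{equation}
where $\mathsf D$ is the relative entropy and $W$ is taken to be measured. Indeed, $I(W;C)$ is zero at the start. It does not increase when the user operates, when she sends a register away, or when the DB operates locally. When an answer $A$ arrives, it increases by $I(W;A\mid C)$. The requested length $\ell$ is a classical part of $C$, because the DB keeps a copy. Given $\ell$, this conditional information is at most $2\ell\ln2$. Summing over the rounds gives \eqref{eq:holevo}.

\medskip
\noindent\emph{Step 2: an auxiliary database register.} Let $\mathcal F=(\mathbb C^q)^{\otimes K}$, with standard basis $\ket w$ and Fourier basis $\ket{\hat u}=q^{-K/2}\sum_w(-1)^{u\cdot w}\ket w$. On $C\otimes\mathcal F$, define the projector
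\[
X=\sum_wX(w)\otimes\proj w=\sum_{k,y}M_{k,y}\otimes\proj y_k ,
\]
where the subscript $k$ indicates the tensor factor. Let $\Pi_j$ project onto $C\otimes\operatorname{span}\{\ket{\hat u}:u\text{ has weight }j\}$, and put $\Pi_{\le j}=\Pi_0+\dots+\Pi_j$. Each term of $X$ acts on one factor of $\mathcal F$, so $\Pi_iX\Pi_j=0$ when $|i-j|>1$. Moreover,
\begin{equation}\label{eq:J}
J_j:=\Pi_jX\Pi_{j-1}\quad\text{satisfies}\quad\|J_j\|\le q^{-1/2}.
\end{equation}
To see this, note that $J_j$ is block diagonal with respect to the $M_{k,y}$. Let $\ket+$ be the uniform superposition in $\mathbb C^q$. The block $(k,y)$ is $\Pi_{j-1}$ followed by the operator $(I-\proj+)\,\proj y\,\proj+$ on factor $k$. Its norm is at most $|\langle y|+\rangle|=q^{-1/2}$.

\medskip
\noindent\emph{Step 3: an exponential moment bound.} Let $B$ be any Hermitian operator on $C$. Let $Y_j$ be the compression of $X+B\otimes I$ to the range of $\Pi_{\le j}$, and let $\mu_j$ be its largest eigenvalue on that range. Since $0\le X\le I$, every $\mu_j$ lies between the largest eigenvalue of $B$ and that eigenvalue plus one. Also, $\mu_j$ is nondecreasing in $j$. We claim that
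\begin{equation}\label{eq:mgf}
\mathbb E_w\tr\bigl(\sigma\,e^{t(X(w)+B)}\bigr)\le2e^{t\mu_m}\qquad\text{for }t=mL/4.
\end{equation}
It is important that no bound on $\|B\|$ is needed.

For $t\ge0$, let $G_j(t)$ equal $e^{tY_j}$ on the range of $\Pi_{\le j}$ and zero on its complement. Then $\|G_j(t)\|=e^{t\mu_j}$. Differentiating $G_j(t-r)G_{j-1}(r)$ with respect to $r$ and integrating gives, for $j\ge1$,
\begin{equation}\label{eq:duhamel}
\bigl(G_j(t)-G_{j-1}(t)\bigr)\Pi_0=\int_0^tG_j(t-r)\,J_j\,G_{j-1}(r)\,\Pi_0\,dr.
\end{equation}
Multiply \eqref{eq:duhamel} on the left by $\Pi_j$, and use $\Pi_jG_{j-1}(t)=0$ and \eqref{eq:J}. Induction on $j$ yields
\begin{equation}\label{eq:climb}
\|\Pi_jG_j(t)\Pi_0\|\le e^{t\mu_j}\,\frac{(t/\sqrt q)^j}{j!}.
\end{equation}
Now multiply \eqref{eq:duhamel} on the left by $\Pi_0$ instead, and apply \eqref{eq:climb} and its adjoint on the two sides of $J_j=\Pi_jJ_j\Pi_{j-1}$. We obtain
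\begin{equation}\label{eq:diff}
\bigl\|\Pi_0\bigl(G_j(t)-G_{j-1}(t)\bigr)\Pi_0\bigr\|
\le\frac{e^{t\mu_j}}{q^{j}}\int_0^t\frac{(t-r)^j\,r^{j-1}}{j!\,(j-1)!}\,dr
=e^{t\mu_j}\,\frac{(t^2/q)^j}{(2j)!}.
\end{equation}
Take $t=mL/4$ and $j>m$. Then $\mu_j\le\mu_m+1$ and $t\le jL/4$. Using $(2j)!\ge(2j/e)^{2j}$, the right side of \eqref{eq:diff} is at most
\[
e^{t\mu_m}\left(\frac{e^2L^2}{64}\,e^{-(\ln2-1/4)L}\right)^{j}\le e^{t\mu_m}\,3^{-j}.
\]
Here we used that the maximum of the bracket over $L>0$ is $1/(16(\ln2-\frac14)^2)<\frac13$. Summing over $j>m$ gives $\|\Pi_0\,e^{t(X+B\otimes I)}\,\Pi_0\|\le2e^{t\mu_m}$. The left side of \eqref{eq:mgf} equals $\tr[(\sigma\otimes\proj{\hat0})\,e^{t(X+B\otimes I)}]$, so the claim follows.

\medskip
\noindent\emph{Step 4: a low-weight extension of $\sigma$.} For Hermitian $Y$, we have $\tr\rho Y\le\mathsf D(\rho\|\sigma)+\ln\tr\sigma e^Y$. This follows by measuring $Y$ and applying data processing and the classical variational formula for relative entropy. Apply it with $\rho=\rho_w$ and $Y=t(X(w)+B)$, and average over $w$. By \eqref{eq:succ}, \eqref{eq:holevo}, \eqref{eq:mgf} and Jensen's inequality,
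\[
t\,(1-\eps+\tr\sigma B)\le(2D+1)\ln2+t\mu_m.
\]
Write $\xi$ for the right side of \eqref{eq:extract}. Since $t=mL/4$ and $4\ln2<3$, we have $\mu_m-\tr\sigma B\ge\xi$ for every $B$. That is,
\[
\inf_B\ \max_\Phi\ \bigl[\tr\Phi X+\tr B(\Phi_C-\sigma)\bigr]\ge\xi,
\]
where $\Phi$ ranges over the states supported on the range of $\Pi_{\le m}$, and $\Phi_C$ is the marginal on $C$. This set is compact and convex, and the bracket is affine in each variable. By the minimax theorem \cite{Sion}, a single $\Phi$ makes the bracket at least $\xi$ for all $B$. As $B$ is unrestricted, this forces
\begin{equation}\label{eq:Phi}
\Phi_C=\sigma,\qquad\tr\Phi X\ge\xi.
\end{equation}

\medskip
\noindent\emph{Step 5: the measurement.} The state $\Psi$ purifies $\sigma$, and $\Phi$ extends $\sigma$. By the equivalence of purifications, there is a channel from $R$ to $\mathcal F$ that turns $\Psi$ into $\Phi$. The DB applies this channel and measures $\mathcal F$ in the Fourier basis. Its outcome $U$ has weight at most $m$.

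Let $\Phi_{k,y}=\tr_C[(M_{k,y}\otimes I)\Phi]$, which is positive semidefinite, and let $\phi_{k,y}(u)=\bra{\hat u}\Phi_{k,y}\ket{\hat u}$. Then $p_kP_k(u)=\sum_y\phi_{k,y}(u)$. In the Fourier basis, the $(u,u')$ entry of $\proj y_k$ is $\pm1/q$ if $u\sim_ku'$ and is zero otherwise. Hence
\begin{align*}
\tr\Phi X=\sum_{k,y}\tr\bigl(\Phi_{k,y}\proj y_k\bigr)
&\overset{(a)}{\le}\frac1q\sum_k\sum_{u\sim_ku'}\sum_y\sqrt{\phi_{k,y}(u)\,\phi_{k,y}(u')}\\
&\overset{(b)}{\le}\frac1q\sum_kp_k\sum_{u\sim_ku'}\sqrt{P_k(u)P_k(u')}=F(P),
\end{align*}
where $(a)$ uses the positivity of $\Phi_{k,y}$ and $(b)$ is the Cauchy--Schwarz inequality in $y$. Together with \eqref{eq:Phi}, this proves \eqref{eq:extract}.
\end{proof}

Fix $\bH$, the prior and $L$. Let $D^{\rm Q}_\eps(\bH)$ be the infimum of $D$ over all private quantum schemes with error $\eps$. Let $m_\eps(\bH)$ be the least weight of a private query law with $F(P)\ge1-\eps$. The uniform law shows that $m_\eps(\bH)\le K$. The function $F$ is concave and privacy is a linear condition, so deciding whether $m_\eps(\bH)\le m$ is a finite convex program over classical distributions.

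\begin{theorem}\label{thm:char}
For every $\bH$, every prior, every $L$, and all $\eps\ge0$ and $\delta>0$,
\begin{equation}
\frac{\delta L\,\bigl(m_{\eps+\delta}(\bH)-1\bigr)-3}{6}\ \le\ D^{\rm Q}_\eps(\bH)\ \le\ m_\eps(\bH)\,\bigl(L+\lceil\log K\rceil\bigr).
\end{equation}
The upper bound is achieved in one round, with the same bound on the upload.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:phase}. For the lower bound, take a private scheme with download $D$ and error $\eps$. Theorem~\ref{thm:extract} with $m=\lceil(6D+3)/(\delta L)\rceil$ gives $m_{\eps+\delta}(\bH)\le(6D+3)/(\delta L)+1$.
\end{proof}

\subsection{Limits of the Quantum Advantage}

Our separations use either zero error or short messages. The next result explains why: a phase query with small error can leave out the desired index with probability only about $2^{-L}$.

For a query law $P$, let $\pi=\Pr(U_\theta\ne0)$, where $U\sim P_\theta$. Fix $k$ and the blocks other than $k$. Let $x_0$ and $x_1$ be the joint probabilities of these values with $U_k=0$ and with $U_k\ne0$, respectively. By the Cauchy--Schwarz inequality, their contribution to $F(P)$ is at most $\frac1q(\sqrt{x_0}+\sqrt{(q-1)x_1})^2$. Summing, and applying the same inequality to the cross terms, gives
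\begin{equation}\label{eq:pi}
F(P)\le\left(\sqrt{\frac{1-\pi}{q}}+\sqrt{\frac{(q-1)\pi}{q}}\right)^2.
\end{equation}

\begin{corollary}\label{cor:sim}
Suppose that a private quantum scheme has download $D$ and error $\eps$. For every $\delta>0$, there is a classical subset query with zero leakage that downloads at most $L+(6D+3)/\delta$ bits and contains $\theta$ with probability at least $1-2^{-L}-\sqrt{\eps+\delta}$.
\end{corollary}

\begin{proof}
Take $P$ from Theorem~\ref{thm:extract} with $m=\lceil(6D+3)/(\delta L)\rceil$. The user samples $U\sim P_\theta$ and requests the messages $k$ with $U_k\ne0$. Write $\pi=\sin^2\varphi$ and $1-1/q=\sin^2\varphi_0$, with both angles in the first quadrant. Then \eqref{eq:pi} says that $F(P)\le\cos^2(\varphi-\varphi_0)$. Hence
\[
|\pi-(1-1/q)|\le|\sin(\varphi-\varphi_0)|\le\sqrt{1-F(P)}\le\sqrt{\eps+\delta}.\qedhere
\]
\end{proof}

\begin{remark}[The threshold $\frac14$ for one-bit messages]
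For $L=1$, the user can guess her bit when the subset misses it. Corollary~\ref{cor:sim} then gives a classical scheme with error at most $\frac14+\frac12\sqrt{\eps+\delta}$. Over general priors, the constant $\frac14$ cannot be lowered. In Theorem~\ref{thm:robust} with $\lambda=\frac12$ and $\alpha<\frac14$, the quantum error is $\alpha$ with $\lceil\log K\rceil$ qubits. By \eqref{eq:robust}, classical error $\frac14-\alpha$ with zero leakage requires $D\ge\alpha^3K/3$.
\end{remark}

Theorem~\ref{thm:extract} does not involve $\bH$, so it also applies to other measures of privacy. Define the \emph{index leakage} of a scheme as the supremum, over all strategies of the DB, of the mutual information in bits between $\theta$ and its final state. For one-bit messages, Jain, Radhakrishnan and Sen \cite{JRS} showed that index leakage $b$ and bounded error require a download of $K/2^{O(b)}$ qubits. We can identify the constant in the exponent.

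\begin{corollary}\label{cor:jrs}
Let $L=1$ and $K\ge4$, and let $\theta$ be uniform. Let $0\le\eps<\frac12$ and $1+\lceil\log K\rceil\le D\le K$. The infimum of the index leakage over quantum schemes with error $\eps$ and download at most $D$ is
\[
\Bigl(\tfrac12-\sqrt{\eps(1-\eps)}\Bigr)\log\frac KD\ \pm\ O(\log\log K).
\]
\end{corollary}

\begin{proof}
Put $\pi_\eps=\frac12-\sqrt{\eps(1-\eps)}$. For the lower bound, apply Theorem~\ref{thm:extract} with $m=\lceil(6D+3)\log^2K\rceil$, so that $F=F(P)\ge1-\eps-1/\log^2K$. For $q=2$, \eqref{eq:F} and \eqref{eq:pi} give $\frac12\le F\le\frac12+\sqrt{\pi(1-\pi)}$. Hence
\[
(\pi-\tfrac12)^2\le F(1-F)\le\eps(1-\eps)+1/\log^2K,
\]
and so $\pi\ge\pi_\eps-1/\log K$. Conditioning on whether $U_\theta\ne0$ gives $H(\theta\mid U)\le1+\pi\log m+(1-\pi)\log K$. If $m\le K$, it follows that $I(\theta;U)\ge\pi_\eps\log(K/m)-2$. If $m>K$, this inequality is trivial.

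For the upper bound, let $m=\lfloor D/(1+\lceil\log K\rceil)\rfloor$, so that $1\le m\le K/2$. Given $\theta=k$, choose $m-1$ indices other than $k$ uniformly at random, and add $k$ with probability $\pi_\eps$. Let $U$ be the indicator vector of this set. The phase scheme downloads at most $D$ qubits and succeeds with probability $\frac12+\sqrt{\pi_\eps(1-\pi_\eps)}=1-\eps$. By Lemma~\ref{lem:phase}, its index leakage is at most
\[
I(\theta;U)=\pi_\eps\log\frac Km+(1-\pi_\eps)\log\frac{K}{K-m+1}\le\pi_\eps\log\frac Km+1.
\]
In both bounds, $\log m=\log D\pm O(\log\log K)$.
\end{proof}

At zero error, the optimal trade-off in this range is thus $D=K/4^{b}$, up to factors polylogarithmic in $K$.

\section{Discussion}

We have shown that quantum communication can reduce the download of single-database retrieval exponentially while a latent variable stays perfectly hidden from an arbitrary database. We have also shown that, for every instance, one sparse phase query is nearly as good as any interactive quantum scheme, up to a slack in the error probability.

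Several questions remain. Theorem~\ref{thm:zero} compares zero-error schemes and Theorem~\ref{thm:robust} compares bounded-error schemes. We do not know whether a zero-error quantum scheme can be exponentially cheaper than every classical scheme with constant error. Theorem~\ref{thm:char} leaves a logarithmic gap for short messages, and because of its error slack it does not determine the zero-error cost. Finally, our separating matrices are constructed for the purpose and have rank linear in $K$. It would be useful to know how large the advantage is for matrices estimated from real access patterns, and how it behaves over repeated retrievals.

\end{document}
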